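# A short proof of the condition number bound for a two-level overlapping preconditioner for Darcy flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye, Fu, Chung and Huang introduced a two-level overlapping preconditioner for Darcy flow in high-contrast media. They bounded the resulting condition number by $(2+(8C_{\rm os}+1)\epsilon)(1+4C_{\rm os})$, where $C_{\rm os}$ measures the overlap and $\epsilon$ is a spectral threshold. We give a short, self-contained proof under the same assumptions. The upper spectral bound comes from counting jumps across one face, and the lower bound from the Galerkin orthogonality of the coarse solve. The proof needs no fictitious space lemma, no stability estimate for a coarse interpolant and no description of the kernel of the coarse matrix. It also gives the smaller bound $(1+3\epsilon)(1+C_{\rm os})$.

**Key words.** preconditioner, additive Schwarz method, Darcy flow, spectral coarse space

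**MSC codes.** 65N55, 65F08, 65F10

## 1. Introduction

The permeability of a subsurface formation can change by orders of magnitude between neighboring cells, and iterative solvers for the pressure slow down accordingly. Two-level domain decomposition methods become robust against this contrast when their coarse spaces contain eigenfunctions of suitable local problems [5, 12]. Ye, Fu, Chung and Huang [14] built such a method for the pressure system of a mixed discretization, with eigenproblems posed on disjoint coarse elements. Their main theorem states that the preconditioned matrix satisfies
$$
\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le\bigl(2+(8C_{\rm os}+1)\epsilon\bigr)(1+4C_{\rm os}). \tag{1.1}
$$

The proof in [14] takes six lemmas and follows the abstract Schwarz theory [6, 13]. It extends the fictitious space lemma to semidefinite forms, identifies the kernel of the coarse matrix, and estimates interactions between pairs of subdomains. It then constructs a stable decomposition, which requires an energy bound for the coarse interpolant.

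Related additive preconditioners are also analyzed through stable decompositions. Examples are the GenEO method [12] and the algebraic framework of Al Daas and Grigori [1], whose estimate is invoked in the recent work [10]. Closest to our argument is the theory of Spillane [11] for positive definite matrices. She first bounds the projected operator on the energy-orthogonal complement of the coarse space, and then rewrites the stable splitting to reach the additive operator. Coarse spaces on disjoint aggregates are also studied in [7, 15, 16]. Those analyses rest on the abstract convergence theory of two-grid cycles, which does not directly cover the additive preconditioner in (1.1).

In this paper, we prove (1.1) from the definitions by estimating the error left by the coarse solve. This error is orthogonal to the coarse space, so its coarse interpolant drops out of the calculation and never has to be bounded. One Cauchy–Schwarz inequality and the Pythagorean identity then give the lower spectral bound.

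The individual devices are known:

- Testing a coarse error against its interpolation remainder is classical in algebraic multigrid [3, 9].
- The Cauchy–Schwarz step is modeled on the proof of Lions' lemma [8, 13].
- Local multiplicity counts replace colorings in [12]. See also [7] for a bound that improves on the coloring constant for Gram matrices.
- The comparison (2.3) and the truncation estimate (4.4) occur in [14], and both are proved again here.

Our contribution is to combine them so that the abstract framework and its supporting lemmas become unnecessary. As a by-product, the lower spectral bound no longer depends on $C_{\rm os}$.

Sections 2 and 3 recall the method of [14]. Section 4 contains the proof, and section 5 concludes.

## 2. Preliminaries

### 2.1. The model problem and the pressure system

Consider $-\operatorname{div}(\kappa\nabla p)=f$ in a rectangle or cuboid $\Omega$, with $\kappa\nabla p\cdot\boldsymbol n=0$ on $\partial\Omega$. As in [14], the fine mesh is uniform and Cartesian, and $\kappa$ is a positive constant on each fine element $\tau$. Let $W_h$ be the space of all elementwise constant functions, which we identify with their vectors of values. Let $\mathcal E_h^0$ be the set of internal faces (edges in two dimensions), and let $[\![v]\!]_e$ be the jump of $v$ across $e$.

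The lowest-order Raviart–Thomas method with trapezoidal quadrature allows the velocity to be eliminated [2]. The resulting pressure matrix $\mathsf A$ represents the form
$$
a(v,w)=\sum_{e\in\mathcal E_h^0}\kappa_e\,[\![v]\!]_e[\![w]\!]_e\,\frac{|e|^2}{|\tau|},
\qquad
\kappa_e=\frac{2}{1/\kappa_{e,+}+1/\kappa_{e,-}}, \tag{2.1}
$$
where $\kappa_{e,\pm}$ are the values of $\kappa$ on the two sides of $e$. We write $\|v\|=a(v,v)^{1/2}$. This seminorm vanishes exactly on the constants.

### 2.2. The two-level overlapping preconditioner

Partition $\Omega$ into disjoint coarse elements $K_1,\dots,K_N$, each a union of fine elements. Adding $m$ layers of fine elements to $K_i$ gives $K_i^m$. For a union $D$ of fine elements, $W_h(D)$ denotes the functions in $W_h$ that vanish outside $D$.

The local matrix $\mathsf A_i$ comes from the same discretization on $K_i^m$, with zero pressure on $\partial K_i^m\cap\Omega$. As in [14], it is assumed invertible. On a Dirichlet face only the inner element contributes to the quadrature. The form $b_i$ of $\mathsf A_i$ on $W_h(K_i^m)$ is therefore given by (2.1) with the replacement
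$$
\kappa_e\ \longrightarrow\ 2\kappa|_\tau
\qquad\text{for } e\subset\partial K_i^m\cap\Omega, \tag{2.2}
$$
where $\tau\subset K_i^m$ is the element next to $e$. Since $\kappa_e\le 2\kappa_{e,\pm}$,
$$
\|v\|^2\le b_i(v,v)\qquad\forall v\in W_h(K_i^m). \tag{2.3}
$$

Let $\mathsf R_i$ be the restriction to $K_i^m$. Let the columns of $\mathsf R_0^\intercal$ be a basis of a coarse space $W_H^{\rm c}\subset W_h$, and put $\mathsf A_0=\mathsf R_0\mathsf A\mathsf R_0^\intercal$. With $\dagger$ denoting the pseudoinverse, the preconditioner is
$$
\mathsf P^{-1}=\mathsf R_0^\intercal\mathsf A_0^\dagger\mathsf R_0+\sum_{i=1}^N\mathsf R_i^\intercal\mathsf A_i^{-1}\mathsf R_i .
$$
Term by term, $\mathsf P^{-1}\mathsf Au=u_0+u_1+\dots+u_N$. The corrections $u_0\in W_H^{\rm c}$ and $u_i\in W_h(K_i^m)$ satisfy
$$
a(u_0,w)=a(u,w)\quad\forall w\in W_H^{\rm c},
\qquad
b_i(u_i,v)=a(u,v)\quad\forall v\in W_h(K_i^m). \tag{2.4}
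$$
The first identity holds even though $\mathsf A_0$ is singular. Indeed, $\mathsf A_0x=\mathsf R_0\mathsf Au$ are the normal equations for minimizing $\|u-\mathsf R_0^\intercal x\|$. They are therefore consistent, and the pseudoinverse solves them.

## 3. The GMsFEM based coarse space

The coarse space of [14] follows the generalized multiscale finite element method (GMsFEM) [4]. Let $a_i$ be the part of the sum (2.1) over the faces interior to $K_i$. Let $s_i(v,w)=\int_{K_i}\tilde\kappa vw\,\mathrm d\boldsymbol x$, where $\tilde\kappa$ is a positive weight. The problem
$$
a_i(\Phi,v)=\lambda\,s_i(\Phi,v)\qquad\forall v\in W_h(K_i)
$$
has an $s_i$-orthonormal basis of eigenfunctions $\Phi_i^j\in W_h(K_i)$, with eigenvalues $0=\lambda_i^1\le\lambda_i^2\le\cdots$. Keeping the first $L_i$ of them on each coarse element gives
$$
W_H^{\rm c}=\operatorname{span}\{\Phi_i^j:\ 1\le j\le L_i,\ 1\le i\le N\}.
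$$
If all eigenfunctions on $K_i$ are kept, we set $\lambda_i^{L_i+1}=\infty$.

## 4. Analysis

The matrix $\mathsf P^{-1}\mathsf A$ annihilates constants and is self-adjoint on $W_h/\mathbb R$ for the inner product $a$. Its condition number is the ratio of its extreme eigenvalues on that space, which are also its extreme singular values in the energy norm. This is the quantity estimated in [14]; see Remark 4.6.

It thus suffices to bound the Rayleigh quotient. Fix $u\in W_h$ with $\|u\|=1$. Testing (2.4) with the corrections themselves gives
$$
\mu:=a(\mathsf P^{-1}\mathsf Au,u)=\|u_0\|^2+\sum_{i=1}^N b_i(u_i,u_i). \tag{4.1}
$$
Both bounds on $\mu$ use the following observation.

**Lemma 4.1.** *If at most $k$ of the functions $v_i\in W_h$ have a nonzero jump across any one face, then $\|\sum_i v_i\|^2\le k\sum_i\|v_i\|^2$.*

*Proof.* On each face, $(\sum_i[\![v_i]\!]_e)^2\le k\sum_i[\![v_i]\!]_e^2$. Sum with the weights in (2.1). ∎

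The two assumptions below are those of [14].

**Assumption A.** We have $m\ge1$, and each $K_i^{m+1}$ meets at most $C_{\rm os}$ of the sets $K_1^m,\dots,K_N^m$.

**Lemma 4.2.** *Under Assumption A, $\mu\le1+C_{\rm os}$.*

*Proof.* Suppose that some $u_i$ with $i\ge1$ jumps across a face $e$. Then one of the two elements next to $e$ lies in $K_i^m$, so both lie in $K_i^{m+1}$. If $u_j$ with $j\ge1$ also jumps across $e$, then $K_j^m$ contains one of these elements and hence meets $K_i^{m+1}$. Counting $u_0$, at most $1+C_{\rm os}$ corrections jump across $e$. By Lemma 4.1, (2.3) and (4.1),
$$
\mu^2\le\Bigl\|\sum_{i=0}^Nu_i\Bigr\|^2\le(1+C_{\rm os})\sum_{i=0}^N\|u_i\|^2\le(1+C_{\rm os})\,\mu. \tag{4.2}
$$
The claim follows. ∎

**Assumption B.** There is an $\epsilon>0$ such that, for every $i$,
$$
b_i(v,v)\le s_i(v,v)\quad\forall v\in W_h(K_i),
\qquad\text{and}\qquad
1/\lambda_i^{L_i+1}\le\epsilon. \tag{4.3}
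$$
In the matrix notation of [14], the first condition reads $\mathsf E_i^\intercal\mathsf A_i\mathsf E_i\lesssim\mathsf S_i$.

**Lemma 4.3.** *Under Assumption B, $\mu\ge1/(1+3\epsilon)$.*

*Proof.* Expand the coarse error $z=u-u_0$ as $z=\sum_{i,j}c_{ij}\Phi_i^j$. Put $r_i=\sum_{j>L_i}c_{ij}\Phi_i^j$ and $r=\sum_{i=1}^N r_i$. No face is interior to two coarse elements, so (4.3) gives
$$
\sum_{i=1}^N b_i(r_i,r_i)\le\sum_{i=1}^N\sum_{j>L_i}c_{ij}^2\le\epsilon\sum_{i,j}\lambda_i^jc_{ij}^2=\epsilon\sum_{i=1}^N a_i(z,z)\le\epsilon\|z\|^2. \tag{4.4}
$$
A face has two sides, so at most two of the $r_i$ jump across it. Lemma 4.1, (2.3) and (4.4) then give $\|r\|^2\le2\epsilon\|z\|^2$.

By (2.4), $z$ is $a$-orthogonal to $W_H^{\rm c}$, which contains $z-r$. Using (2.4) again, then the Cauchy–Schwarz inequality with (4.1), we obtain
$$
\begin{aligned}
\|z\|^2=a(u-u_0,r)&=\sum_{i=1}^Nb_i(u_i,r_i)-a(u_0,r)\\
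&\le\sqrt\mu\,\Bigl(\sum_{i=1}^Nb_i(r_i,r_i)+\|r\|^2\Bigr)^{1/2}\le\sqrt{3\epsilon\mu}\,\|z\|.
\end{aligned} \tag{4.5}
$$
Hence $1=\|u_0\|^2+\|z\|^2\le\mu+3\epsilon\mu$. ∎

The two lemmas give the main result.

**Theorem 4.4.** *Under Assumptions A and B,*
$$
\frac{1}{1+3\epsilon}\,a(u,u)\le a(\mathsf P^{-1}\mathsf Au,u)\le(1+C_{\rm os})\,a(u,u)\qquad\forall u\in W_h,
$$
*and consequently*
$$
\operatorname{cond}(\mathsf P^{-1}\mathsf A)\le(1+3\epsilon)(1+C_{\rm os})\le\bigl(2+(8C_{\rm os}+1)\epsilon\bigr)(1+4C_{\rm os}).
$$

*Proof.* For constant $u$ all three terms vanish. Otherwise, normalize $u$ and apply Lemmas 4.2 and 4.3. The last inequality holds because $C_{\rm os}\ge1$. ∎

The proof is now complete, and the following remarks are not part of it.

*Remark 4.5.* The departure from the usual argument occurs in (4.5). Lions' lemma pairs $(u_0,u_1,\dots,u_N)$ with a decomposition of $u$. The first component of that decomposition must lie in the coarse space and be shown to be stable. In (4.5) the corrections are paired with $(-r,r_1,\dots,r_N)$. This tuple sums to zero, its first entry need not be coarse, and it consists only of truncation remainders.

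*Remark 4.6.* The condition number is introduced in [14] through singular values, while the proof there bounds the Rayleigh quotient (4.1). The singular values have to be taken in the energy norm, because (1.1) is false for Euclidean ones.

To see this, take a row of $2N$ unit squares with $N\ge3$, grouped into consecutive pairs $K_i$. Set $\kappa=1$, $\tilde\kappa=3$ and $m=L_i=1$. The assumptions hold with $C_{\rm os}=5$ and $\epsilon=3/2$. The Euclidean norm of $\sum_{i\ge1}\mathsf R_i^\intercal\mathsf A_i^{-1}\mathsf R_i\mathsf A$ is bounded independently of $N$: there are at most three distinct $\mathsf A_i$, each square lies in at most two $K_i^1$, and $\|\mathsf A\|_2\le4$. By (2.4), $u_0$ is constant on each pair and has the same jumps as $u$ between pairs.

- For $u=(1,-1,\dots,1,-1)$, the function $u_0$ is a staircase with steps of height $2$. Hence $\|u_0\|_2^2\ge\frac{N^2-1}{3}\|u\|_2^2$, and the largest Euclidean singular value of $\mathsf P^{-1}\mathsf A$ is unbounded in $N$.
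- For $u=(1,0,\dots,0,-1)$, which has mean zero, we have $\mathsf R_0\mathsf Au=0$ and so $u_0=0$. Hence the second smallest Euclidean singular value stays bounded.

## 5. Conclusion

We have proved the condition number estimate of Ye, Fu, Chung and Huang under their assumptions, with their non-Galerkin local solvers and singular no-flux system. Working with the error of the coarse solve reduces the lower bound to the two displays (4.4) and (4.5), and the upper bound is a count on a single face. The resulting estimate $(1+3\epsilon)(1+C_{\rm os})$ is linear in the overlap constant, whereas (1.1) is quadratic. Like (1.1), it does not explain the drop in iteration counts with wider overlap reported in [14].
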